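# Relative error of linear hypothesis tests for high dimensional generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies small p-values of the partial penalized likelihood ratio, Wald and score tests of Shi, Song, Chen and Li (2019). Let $r$ be the number of constraints, $k$ the number of tested or nonzero coefficients, and $\ell=\log(e/\alpha)$ for a nominal level $\alpha$. Their theorem controls the absolute error of the $\chi^2$ approximation when $k=o(n^{1/3})$. For designs with leverage of order $k/n$, we prove that the likelihood ratio test has size $\alpha\{1+o(1)\}$ whenever $k^2(\sqrt{\ell/r}+\ell/r)=o(n)$. This allows $k=o(n^{2/3})$ at one extreme and $\ell=o(n)$ at the other, and the responses may be discrete. The Wald and score tests are equally accurate if, in addition, $k\ell^3=o(nr^2)$. Poisson examples show that neither condition can be relaxed. The noncentral approximation under local alternatives is extended as well.

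*Keywords and phrases:* High-dimensional testing, Large deviations, Likelihood ratio statistic, Score test, Wald test.

## 1. Introduction

Much recent work concerns testing in regression models with many covariates. Shi, Song, Chen and Li (2019), henceforth SSCL, introduced partial penalized tests of linear hypotheses. Their Theorem 3.1 gives a $\chi^2$ approximation in Kolmogorov distance when the number $k$ of tested or nonzero coefficients is $o(n^{1/3})$. Jacobson (2024) obtained the approximation for computable solutions, and Ham, Yu and Jacobson (2026) treated online M-estimation. For simple hypotheses, Portnoy (1988) proved Wilks' theorem with $o(n^{2/3})$ parameters. Chardon, Pathak and Zhivotovskiy (2026) and Naumov et al. (2026) established this boundary for logistic regression with Gaussian covariates. All of these approximations control an absolute error, so they do not calibrate a test at a level such as $0.05/p$.

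In fixed dimension, relative errors for likelihood ratio statistics are classical (Woodroofe, 1978; Chan and Lai, 2000). Related results cover norms of sums (Fang, Liu and Shao, 2023; Fang and Koike, 2023), multinomial statistics (Mirakhmedov, 2016), and high dimensional saddlepoint densities (Tang and Reid, 2021; Katsevich, 2025). We know of no result that determines the attainable levels when both the constraints and the nuisance parameters grow in number.

We consider independent responses $Y_i$ with fixed covariates $X_i\in\mathbb R^p$ and densities
$$\exp[\{y\beta_0^TX_i-b(\beta_0^TX_i)\}/\phi_0]\,c(y).\tag{1.1}$$
The usual argument replaces a test statistic by a quadratic form in the score. Far in the tail, this replacement changes the rejection probability by a nonnegligible factor. Integrating a saddlepoint density is not available either, because the score has no density in logistic or Poisson regression.

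The paper makes three contributions. First, it replaces absolute error by relative error, under a joint condition on the dimension, the number of constraints and the level. Second, it shows that the conditions are sharp, and that the likelihood ratio test remains accurate at levels where the other two tests fail. Third, at a fixed level it extends the size and local power results from $k=o(n^{1/3})$ to $k=o(n^{1/2}r^{1/4})$.

Section 2 treats the estimators and Section 3 states the main theorem. Section 4 gives the examples that establish sharpness. All proofs are in Section 5.

## 2. Constrained partial penalized estimators

### 2.1. Model setup

We test $H_0:\mathbf C\beta_{0,\mathcal M}=\mathbf t$, where $|\mathcal M|=m$ and $\mathbf C$ is an $r\times m$ matrix of rank $r$. Put
$$S=\{j\notin\mathcal M:\beta_{0,j}\ne0\},\quad s=|S|,\quad J=\mathcal M\cup S,\quad k=s+m,\quad d_n=\min_{j\in S}|\beta_{0,j}|/2.$$
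Let $L_n(\beta)=n^{-1}\sum_i\{Y_i\beta^TX_i-b(\beta^TX_i)\}$. The partial penalized likelihood is
$$L_n(\beta)-\sum_{j\notin\mathcal M}p_\lambda(|\beta_j|).\tag{2.1}$$
It is maximized subject to $\mathbf C\beta_{\mathcal M}=\mathbf t$ with $\lambda=\lambda_{n,0}$, and without constraint with $\lambda=\lambda_{n,a}$.

Define the information matrix, the maximal leverage and the noncentrality by
$$K_n=\frac1n\sum_ib''(\beta_0^TX_i)X_{i,J}X_{i,J}^T,\qquad \delta_n=\frac1n\max_iX_{i,J}^TK_n^{-1}X_{i,J},$$
$$\gamma_n=nh_n^T\{\mathbf C(K_n^{-1})_{\mathcal M\mathcal M}\mathbf C^T\}^{-1}h_n/\phi_0,\qquad h_n=\mathbf C\beta_{0,\mathcal M}-\mathbf t.$$
The level $\alpha\in(0,1)$ may depend on $n$. Set
$$\ell=\log(e/\alpha),\qquad \omega_n=\sqrt{\ell/r}+\ell/r.$$

### 2.2. The oracle property at small levels

Let $X^j$ be the $j$th column of the design matrix, and let $\hat\phi$ estimate the fixed dispersion $\phi_0$. We use the following conditions.

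**(B1)** The function $b$ is four times differentiable on $\mathbb R$, $b''>0$, and $\max_ib''(\beta_0^TX_i)=O(1)$. The ratio $(|b'''|+|b''''|)/b''$ is uniformly bounded on the intervals $\beta_0^TX_i+[-1,1]$.

**(B2)** $\lambda_{\min}(K_n)$ is bounded away from zero and $\delta_n\log^3n\to0$. Also $\max_j\|X^j\|_2=O(\sqrt n)$ and $\max_j\|X^j\|_\infty=O(\sqrt{n/(\ell+\log p)})$.

**(B3)** The penalty is SCAD or MCP, and $d_n\gg\lambda_{n,j}\gg\sqrt{(k+\ell+\log p)/n}$ for $j=0,a$.

**(B4)** $\gamma_n=O(r)$ and $\gamma_n(k+\gamma_n^2)\delta_n=o(r)$.

**(B5)** $\Pr(r\omega_n|\hat\phi-\phi_0|>c)=o(\alpha)$ for every $c>0$.

Condition (B1) holds for linear and logistic regression, and for Poisson regression with bounded means. When $\ell=O(\log p)$, the rates in (B3) are those of SSCL. Condition (B4) is void under $H_0$, and (B5) is void when $\phi_0$ is known. Under (B2), bounded covariates give $\delta_n=O(k/n)$.

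**THEOREM 2.1.** *Assume (B1)–(B4) and*
$$k\delta_n\omega_n\to0.\tag{2.2}$$
*With probability $1-o(\alpha)$, each of the two problems (2.1) has exactly one local maximizer with $\beta_{J^c}=0$ and $\min_{j\in S}|\beta_j|\ge d_n$. These maximizers, $\hat\beta_0$ and $\hat\beta_a$, equal the constrained and unconstrained maximum likelihood estimators supported on $J$.*

**REMARK 2.1.** These are the local solutions to which the theory of SSCL applies; see Jacobson (2024). On the exceptional event they may be defined arbitrarily.

## 3. Partial penalized Wald, score and likelihood ratio statistics

### 3.1. Test statistics

Let $u(\beta)$ and $-\mathcal I(\beta)$ be the gradient and Hessian of $nL_n$ in the coordinates $\mathcal M\cup\operatorname{supp}(\beta)$. The statistics are
$$T_L=2n\{L_n(\hat\beta_a)-L_n(\hat\beta_0)\}/\hat\phi,\qquad T_S=u(\hat\beta_0)^T\mathcal I(\hat\beta_0)^{-1}u(\hat\beta_0)/\hat\phi,$$
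$$T_W=(\mathbf C\hat\beta_{a,\mathcal M}-\mathbf t)^T[\mathbf C\{\mathcal I(\hat\beta_a)^{-1}\}_{\mathcal M\mathcal M}\mathbf C^T]^{-1}(\mathbf C\hat\beta_{a,\mathcal M}-\mathbf t)/\hat\phi.$$
Each test rejects when its statistic exceeds the upper $\alpha$-quantile $\chi^2_\alpha(r)$.

### 3.2. Tail probabilities of the test statistics

**THEOREM 3.1.** *Assume (B1)–(B5) and (2.2).*

*(i) Under $H_0$, the statistic $T=T_L$ satisfies*
$$\sup_{0\le x\le\chi^2_\alpha(r)}\left|\frac{\Pr(T>x)}{\Pr(\chi^2_r>x)}-1\right|\to0.\tag{3.1}$$

*(ii) Under $H_0$, (3.1) also holds for $T_W$ and $T_S$ provided that*
$$r\delta_n\omega_n^3\to0.\tag{3.2}$$

*(iii) Under $H_0$ or the alternatives in (B4), all three statistics satisfy*
$$\sup_x|\Pr(T\le x)-\Pr\{\chi^2(r,\gamma_n)\le x\}|\to0.$$

**REMARK 3.1.** Under (B1), the Lyapunov condition (3.4) of SSCL forces $k^3\sqrt r=o(n)$, by Jensen's inequality. When $\delta_n=O(k/n)$, the ranges compare as follows.

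| | SSCL, fixed $\alpha$ | Here, $T_L$ | In addition, for $T_W,T_S$ |
|---|---|---|---|
| $r$ bounded | $k^3\ll n$ | $k^2\ell\ll n$ | $k\ell^3\ll n$ |
| $r\asymp k$ | $k^{7/2}\ll n$ | $k^{3/2}\ell^{1/2}+k\ell\ll n$ | $\ell^3\ll nk$ |

For such designs and $k=o(n^{1/3})$, (B4) admits all the alternatives of SSCL. Under (2.2) it always admits $\gamma_n=O(\sqrt r)$, the scale on which the limiting power is nontrivial.

**REMARK 3.2.** The two sets of regularity conditions are not nested. We use a fourth derivative of $b$, the maximal leverage, and a penalty that is eventually flat. We do not use the third-derivative eigenvalue bound in (A1) of SSCL, or their Lyapunov condition.

Theorem 3.1 holds along any sequence of hypotheses, so it gives the following statement about multiple testing.

**COROLLARY 3.1.** *In logistic or Poisson regression with bounded covariates, test each $\beta_{0,j}=0$ at level $\alpha=\alpha_0/p$, with $\alpha_0$ fixed. Assume (B1)–(B3) uniformly over the true nulls, and let $s=\|\beta_0\|_0$. If $(s+1)^2\log p=o(n)$, the expected number of false rejections by $T_L$ is $\{1+o(1)\}\alpha_0(p-s)/p$. The same holds for $T_W$ and $T_S$ if also $(s+1)\log^3p=o(n)$.*

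### 3.3. Implementation issues

Theorem 4.1 of Jacobson (2024) shows that one local linear approximation step returns the oracle estimator under a minimal signal condition and two further requirements. The initial estimator must be within $\lambda$ of $\beta_0$ in each penalized coordinate, and the gradient of $L_n$ outside $J$ at the oracle estimator must be below a fixed multiple of $\lambda$. Section 5.3 verifies the second requirement with probability $1-o(\alpha)$. Theorem 3.1 therefore covers that algorithm whenever the first holds with probability $1-o(\alpha)$.

At a fixed level, (B5) says that $\hat\phi-\phi_0=o_p(r^{-1/2})$. Consistency alone, as assumed by SSCL, is insufficient when $r\to\infty$. In the Gaussian model, $\hat\phi=\phi_0(1+r^{-1/4})$ drives the size to zero.

## 4. Examples

Consider Poisson regression with $p=m=k$, $\beta_0=0$ and $k$ groups of size $n/k$. In group $j$, let $X_i$ be $\sqrt k$ times the $j$th unit vector. Then $K_n=I$ and $\delta_n=k/n$. Conditions (B1)–(B5) hold whenever $k\delta_n\omega_n=O(1)$.

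**THEOREM 4.1.** *In this model, let $\alpha\to0$ and $0<c<\infty$.*

*(i) Suppose $r=o(k)$ and $k\delta_n\omega_n\to c$. For the hypothesis $\beta_1=\dots=\beta_{r-1}=\sum_{j\ge r}\beta_j=0$, (3.1) fails for $T_L$. If (3.2) holds, it fails for $T_W$ and $T_S$ too.*

*(ii) Suppose (2.2) holds and $r\delta_n\omega_n^3\to c$. For the hypothesis $\beta_1=\dots=\beta_r=0$, (3.1) holds for $T_L$ and fails for $T_W$ and $T_S$.*

Thus $o(1)$ cannot be replaced by $O(1)$ in either (2.2) or (3.2). This is worst-case sharpness; particular designs may allow more.

## 5. Technical proofs

The proof of Theorem 3.1 mixes exponential tilts and then applies Stein's (1972) integration by parts. Mixture changes of measure appear in Chan and Lai (2000) and, for quadratic forms, in Aleškevičienė and Statulevičius (1997) and Fang, Liu and Shao (2023). Here the mixing is Gaussian in the mean parameter, and the mean of the nuisance score is held at zero.

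Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{(q)}$ for the $L^q$ norm, and $\lesssim$ for inequality up to a constant. Standardize by
$$w_i=b''(\beta_0^TX_i)/\phi_0,\qquad a_i=(nK_n/\phi_0)^{-1/2}X_{i,J},$$
$$\theta=(nK_n/\phi_0)^{1/2}(\beta-\beta_0)_J,\qquad \xi=\sum_ia_i\{Y_i-b'(\beta_0^TX_i)\}/\phi_0.$$
Then $\sum_iw_ia_ia_i^T=I$ and $\delta:=\max_i|a_i|^2=\phi_0\delta_n\gtrsim k/n$. The log-likelihood ratio is $l(\theta)=\theta^T\xi-\psi(\theta)$, where $\psi$ is the cumulant generating function of $\xi$. Let $H=\nabla^2\psi$.

The constraint becomes $\Pi\theta=-\nu$, where $\Pi$ is an orthogonal projection of rank $r$, $\Pi\nu=\nu$ and $|\nu|^2=\gamma_n$. Put $\Pi_0=I-\Pi$, $y=\Pi\xi+\nu$ and $\xi_0=\xi-y$. With $P$ ranging over $\{\Pi,\Pi_0\}$, define
$$|v|_\infty=\max_{i,P}|a_i^TPv|,\qquad |v|_4^4=\sum_{i,P}w_i(a_i^TPv)^4,\qquad |v|_*=\max(|v|_\infty,\delta^{1/4}|v|_4).$$
Both projections contract these norms, and
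$$|v|_4^2\le|v|_\infty|v|,\qquad |v|_*\le\sqrt\delta\,|v|,\qquad \Big|\sum_iw_ic_ia_i\Big|^2\le\sum_iw_ic_i^2.\tag{5.1}$$

Call a symmetric trilinear form $\mathcal T$ *admissible* if $|\mathcal T(u,v,v')|\lesssim|u||v|_4|v'|_4$, and write $\mathcal T[v]=\mathcal T(v,v,v)$. The form $\mathcal T_0=\nabla^3\psi(0)$ is admissible. It remains so after inserting $\Pi$ or $\Pi_0$ in its arguments and symmetrizing. Finally, let
$$\Phi(v)=\sup_\theta\{\theta^Tv-\psi(\theta)\}-\tfrac12|v|^2,\qquad \Phi_0(v)=\sup_{\Pi\theta=0}\{\theta^Tv-\psi(\theta)\}-\tfrac12|\Pi_0v|^2.$$
Until stated otherwise, the statistics are computed from the oracle estimators $\theta_a,\theta_0$ with $\hat\phi=\phi_0$.

**LEMMA 5.1.** *There is $c_0>0$ with the following properties.*

*(i) If $|v|_*<c_0$, then $\nabla\psi(\theta)=v$ has a solution $\theta(v)$. Its norm is at most twice that of $v$ in each of $|\cdot|$, $|\cdot|_4$ and $|\cdot|_*$. On this set, $\nabla\Phi(v)=\theta(v)-v$, $\nabla^2\Phi(v)=H(\theta(v))^{-1}-I$, and*
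$$|\{\nabla^2\Phi(v)-\nabla^2\Phi(v')\}u|\lesssim|v-v'|_4|u|_4,\tag{5.2}$$
$$|u^T\nabla^2\Phi(v)u'+\mathcal T_0(v,u,u')|\lesssim|v|_4^2|u|_4|u'|_4.\tag{5.3}$$
*The same bounds hold for $\Phi_0$, with $\Pi_0$ inserted in each argument of $\mathcal T_0$.*

*(ii) If $|\xi|_*+|\nu|_*<c_0$, the oracle estimators exist. In each of the three norms they are bounded by twice the sum of the norms of $\xi$ and $\nu$. The three statistics agree up to factors $1+O(|\xi|_*+|\nu|_*)$, and*
$$T=|y|^2-\mathcal T_0(y,\xi_0,\xi)-c_T\mathcal T_0[y]+O(|\xi|_4^4+|\nu|_4^4),\tag{5.4}$$
*where $c_T=1/3$ for $T_L$, and $c_T=0$ for $T_W$ and $T_S$.*

Call $\zeta=\sum_i\eta_ia_i$ *regular* if the $\eta_i$ are independent and centered with $E\eta_i^2e^{|\eta_i|/4}\lesssim w_i$. A vector $Z\sim N(0,I_k)$ is regular. So is the centered score under any $\theta$ with $|\theta|_*\le1/4$, because (B1) gives $E\cosh(\eta_i/2)-1\lesssim w_i$.

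**LEMMA 5.2.** *Suppose $k\delta^2\le1$ and $\delta\log^3n\le1$. For regular $\zeta$, admissible $\mathcal T$ and $2\le q=O(1/\delta)$,*
$$\|u^T\zeta\|_{(q)}\lesssim\sqrt q|u|,\quad \||\zeta|\|_{(q)}\lesssim\sqrt{k+q},\quad \||\zeta|_\infty\|_{(q)}\lesssim\sqrt{\delta(q+\log n)},\tag{5.5}$$
$$\||\zeta|_4^2\|_{(q)}\lesssim\sqrt{q\delta(k+q)},\qquad \||\zeta|_4^2\|_{(q)}\lesssim\sqrt\delta(\sqrt k+q)\ \text{ if }q=O(\delta^{-1/3}),\tag{5.6}$$
$$\|\mathcal T[\zeta]\|_{(q)}\lesssim q\sqrt{\delta(k+q)}+k\delta.\tag{5.7}$$
*For $\Pi\zeta$, these bounds hold with $r$ in place of $k$. If $\zeta$ is the centered score under $\theta$, with $|\theta|_*\le1/4$, then also*
$$\|\mathcal T(v,\zeta,\zeta)-E\mathcal T(v,Z,Z)\|_{(q)}\lesssim|v|_4\big[\sqrt q\{q\delta(k+q)\}^{1/4}+|\theta|_4\sqrt{k\delta}\big].\tag{5.8}$$
*In that case, let $v=\Pi v$, $0<\sigma\le1$, and let $\varphi$ have three bounded derivatives. Replacing $\zeta$ by $Z$ changes $E\varphi\{(|v+\sigma\Pi\zeta|^2-x)/\sqrt r\}$, uniformly in $x$, by*
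$$O\{\sqrt\delta(1+|\theta|)(1+|v|^2/r)^{3/2}\}.\tag{5.9}$$

Let $f_r$ and $\bar F_r$ be the density and tail of $\chi^2_r$. Integration by parts gives $\int_x^\infty(v-r)f_r(v)\,dv=2xf_r(x)$. Hence $2xf_r(x)/\bar F_r(x)$ increases in $x$, and $E(r-\chi_r^2)_+=2rf_r(r)\asymp\sqrt r$. Since $f_r'/f_r\le-(x-r)/(2x)$ on $[x,\infty)$, for $x>r$ we have
$$x-r\le\frac{2xf_r(x)}{\bar F_r(x)}\le x-r+\frac{2x}{x-r},\qquad \frac{xf_r(x)}{rf_r(r)}=\Big(\frac xr\Big)^{r/2}e^{-(x-r)/2}.\tag{5.10}$$
Also $\chi^2_\alpha(r)\le r(1+2\omega_n)$, by Laurent and Massart (2000, Lemma 1).

The proof of Theorem 3.1 has four steps.

**Step 1: absolute error.** Since $r^{-1/2}\le\omega_n$ and $\ell\le r\min(\omega_n,\omega_n^2)$, condition (2.2) implies $k\delta=o(\sqrt r)$, $\ell\delta\to0$ and $k\ell\delta^2\to0$. Put $q_n=\max(\delta^{-1/3},M_n\ell)$, where $M_n\to\infty$ slowly. By (5.5) and (5.6), uniformly over regular sums,
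$$q_n\gg\ell+\log n,\qquad q_n\delta\to0,\qquad \||\zeta|_*\|_{(q_n)}\to0.\tag{5.11}$$

Condition (B4) gives $\gamma_n\delta\to0$ and $\gamma_n^2\delta=o(\sqrt r)$. Thus (5.4) applies with probability tending to one. Expand its cubic terms in $\xi$ and $\nu$. Those with zero, one, two and three factors $\nu$ are, respectively,
$$O_p(\sqrt{k\delta}+k\delta),\quad O_p(\sqrt{\gamma_nk\delta}),\quad O_p(\gamma_n\sqrt\delta),\quad O(\sqrt{\gamma_n^3\delta}).$$
The remainder is $O_p(k\delta+\gamma_n^2\delta)$. Therefore $T=|y|^2+o_p(\sqrt r)$.

The law $\chi^2(r,\gamma)$ gives mass $O(\sqrt c)$ to any interval of length $c\sqrt r$, uniformly in $r$ and $\gamma$. Hence (5.9), with $\theta=0$ and $v=\nu$, proves (iii) for the oracle statistics. Theorem 2.1 and (B5) transfer it to the actual statistics, because $T=O_p(r)$.

**Step 2: change of measure.** From now on $\nu=0$. We prove $\Pr(T>x)\sim\bar F_r(x)$ along every sequence $0\le x\le r(1+3\omega_n)$. Step 1 does this when $(x-r)/\sqrt r$ is bounded above. Passing to subsequences, we may assume
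$$x=r(1+\tau),\qquad \tau\le3\omega_n,\qquad \tau\sqrt r\to\infty.$$
Put $t=\tau/(1+\tau)$. By (5.10),
$$\bar F_r(x)\sim\frac{2rf_r(r)}{tx}(1-t)^{-r/2}e^{-tx/2},\qquad \bar F_r(x)^{-1}+(1-t)^{r/2}e^{tx/2}=e^{O(\ell)}.\tag{5.12}$$

Let $\Lambda=|y|^2/2+\Psi(\xi)$, where $\Psi=\Phi-\Phi_0+U$. For part (i), take $U=0$ and $A=1$, so that $2\Lambda=T_L$. For part (ii), take
$$U=\mathcal T_0[y]/6\pm c_1|\xi|_4^4,\qquad A=1+\tau.$$
For a large constant $c_1$, (5.4) places $T_W$ and $T_S$ between the two versions of $2\Lambda$ whenever $|\xi|_*<c_0$. In every case, on that set,
$$|\nabla^2\Psi(\xi)u|\lesssim|\xi|_4|u|_4,\quad |\nabla\Psi(\xi)|\lesssim|\xi|_4^2,\quad |\Psi(\xi)|\lesssim|y||\xi|_4^2+|\xi|_4^4.\tag{5.13}$$

If $M_n$ grows slowly enough, the assumptions allow a sequence $\epsilon\to0$ that dominates the last quantity in (5.11) and satisfies
$$\epsilon^2\gg\tau k\delta+A^2\delta(\tau r+q_n)+k\delta/\sqrt r+\delta^{1/3}.$$
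Introduce an auxiliary vector $\mu$ in the range of $\Pi$, and let $G_0=\{A\sqrt\delta|\mu|\le\epsilon\}$. Put $\theta=\theta(\mu)$ on $G_0$ and $\theta=0$ otherwise. Set $\zeta=\xi-\nabla\psi(\theta)$, so that $\xi=\mu+\zeta$ on $G_0$, and define
$$G=G_0\cap\{|\zeta|_*\le\epsilon,\ t\delta|\zeta|^2\le1\}.$$
We compare two joint laws:

- Under $\mathbb P$, the data follow the true model and, given the data, $\mu\sim N(ty,t\Pi)$.
- Under $\mathbb Q$, $\mu=\sqrt\tau z$ with $z\sim N(0,\Pi)$ and, given $\mu$, the data have parameter $\theta$.

Markov's inequality at order $q_n$ gives $\mathbb P(G^c)+\mathbb Q(G_0\setminus G)\lesssim e^{-q_n}$. Also $\mathbb Q(G_0)\to1$. Completing the square in the two densities shows that, on $G$,
$$(1-t)^{r/2}e^{t\Lambda}\,d\mathbb P=e^R\,d\mathbb Q,\qquad R=t\Psi(\xi)-\Phi(\mu)-\nabla\Phi(\mu)^T\zeta.\tag{5.14}$$

Write $\mathbb E[\,\cdot\,]=E_{\mathbb Q}[\,\cdot\,1_G]$. We claim that
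$$(\mathbb E|R|^q)^{1/q}\lesssim\epsilon q\quad\text{for all }q\ge2.\tag{5.15}$$
Rearranging (5.14),
$$R=t\{\Phi(\xi)-\Phi(\mu)-\nabla\Phi(\mu)^T\zeta-\Phi_0(\zeta)+U\}-(1-t)\{\Phi(\mu)+\nabla\Phi(\mu)^T\zeta\}.\tag{5.16}$$
By (5.3) and $(1-t)\tau=t$, this yields
$$\begin{aligned}R={}&\tfrac t6\{\sqrt\tau\,\mathcal T_0[z]+3\mathcal T_0(z,z,\zeta)-3\sqrt\tau\,\mathcal T_0(z,\zeta,\zeta)-\mathcal T_0[\zeta]+\mathcal T_0[\Pi_0\zeta]\}\\&+tU+O\{t(\tau|z|_4^2+|\zeta|_4^2)(|z|_4^2+|\zeta|_4^2)\}.\end{aligned}\tag{5.17}$$

First let $q\le tk$, and take norms under $\mathbb Q$ restricted to $G_0$. Then
$$\||\zeta|_4^2\|_{(q)}+A\||z|_4^2\|_{(q)}\lesssim\epsilon\sqrt{q/\tau},\qquad At\sqrt\tau\,\|\mathcal T[z]\|_{(q)}\lesssim\epsilon q.$$
These follow from Lemma 5.2, except that for $z$ and $q>r$ we use $|z|_4^2\le\sqrt\delta|z|^2\le\epsilon|z|/(A\sqrt\tau)$. The linear form $v\mapsto E\mathcal T(v,Z,Z)$ has norm $O(\sqrt{k\delta})$, and $t\le\min(1,\sqrt\tau)$. Conditioning on $z$, we thus obtain from (5.5), (5.8) and (5.7)
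$$At\|\mathcal T(z,z,\zeta)\|_{(q)}+t\sqrt\tau\|\mathcal T(z,\zeta,\zeta)\|_{(q)}+t\|\mathcal T[\zeta]\|_{(q)}\lesssim\epsilon q.$$
These bounds cover every cubic term of (5.17), including those in $tU$. The quartic terms are $O\{\tau(A|z|_4^4+|\zeta|_4^4)\}$, so their norm is $O(\epsilon^2q)$.

Next let $q>tk$. On $G$, the Hessians of $\Phi$ and $\Phi_0$ along the relevant segments have norm $O(\epsilon)$. Moreover,
$$|\nabla\Phi(\mu)^T\zeta|\lesssim|\mu||\mu|_4|\zeta|_4\le\epsilon|\mu|^2,\qquad |U|\lesssim\sqrt\delta|\mu|^3+\epsilon|\zeta|^2.$$
Since $A=1+\tau$ whenever $U\ne0$, (5.16) gives $|R|\lesssim\epsilon t(|z|^2+|\zeta|^2)$. Now (5.15) follows from (5.5) if $q\le1/\delta$. Otherwise it follows from Gaussian moments and $t|\zeta|^2\le1/\delta$.

Summing the exponential series in (5.15), we conclude that
$$\mathbb E|e^R-1|^q\to0\quad\text{for every fixed }q.\tag{5.18}$$

**Step 3: a local estimate.** Put $u=t(\Lambda-x/2)$. Fix a positive function $\kappa$ with $|\kappa'|\lesssim\kappa$ and $\kappa(v)\lesssim e^{-|v|}$, and let $g(v)=\int_v^\infty\kappa$. We show that
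$$tx\,\mathbb E[e^R\kappa(u)]\sim2rf_r(r)\textstyle\int\kappa.\tag{5.19}$$

Let $V=\{(1-t)|y|^2-r\}/\sqrt r$. On $G_0$,
$$\sqrt r\,V=t(|z|^2-r)+2\sqrt{t(1-t)}\,z^T\zeta+(1-t)(|\Pi\zeta|^2-r).$$
Given $z$, the variable $|\Pi\zeta|^2$ has mean $r+O(|\theta|\sqrt{r\delta})$ and variance $O(r)$. Thus $\mathbb EV^2=O(1)$. Apply (5.9) given $z$, with $v=\sqrt t\,z$ and $\sigma=\sqrt{1-t}$. It shows that the Kolmogorov distance between $V$ and $(\chi^2_r-r)/\sqrt r$ tends to zero.

By (5.4) and Lemma 5.2,
$$(1-t)\Psi=O_p\{\sqrt{(1+\tau)k\delta}+(1+\tau)k\delta\}=o_p(\sqrt r).$$
Hence $u=\tau\sqrt r\{V+o_p(1)\}/2$, and $|u|\to\infty$ in probability. With (5.18), this gives
$$\mathbb E[e^Rg(u)\{r-(1-t)|y|^2\}]=2rf_r(r)\textstyle\int\kappa+o(\sqrt r),\qquad \mathbb E[e^R\kappa(u)|u|]\to0.\tag{5.20}$$

Let $G'=\{|\zeta|_4^4\le\epsilon^2r\}$. By (5.6), its complement has $\mathbb Q$-probability at most $\exp(-\delta^{-1/3})$, which is smaller than any power of $n$. By (5.18) and Hölder's inequality, it contributes $o(1)$ to the expectations below. Put $W=|y|^2+r$. On $G\cap G'$, (5.1) gives $|\xi|_4^4+|\mu|_4^4\lesssim\epsilon^2W$. By (5.13), both $2\Lambda$ and $y^T\nabla\Lambda$ then equal $|y|^2+O(\epsilon W)$. Consequently,
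$$tW\lesssim tx+|u|,\qquad |t\,y^T\nabla\Lambda-tx|\lesssim\epsilon tx+|u|.\tag{5.21}$$

Now fix $\mu\in G_0$, differentiate in $\zeta$, and write $\partial_i=a_i^T\nabla$ and $H=H(\theta)$. Consider
$$F_i=g(u)e^R\,a_i^TH^{-1}y.$$
Define
$$\pi_i=|a_i^TH^{-1}y|+|\partial_i\Lambda|+|\partial_iR|+|a_i|^2,\qquad \rho_i=|\partial_iR|+t|a_i|^2.$$
On $G$, (5.2) and (5.13) give $\pi_i\lesssim\epsilon$, $|\partial_i^2\Lambda|\lesssim|a_i|^2$ and $|\partial_i^2R|\lesssim t|a_i|^2$. Differentiating twice,
$$|\partial_i^2F_i|\lesssim\Gamma_i:=e^R\{t\kappa(u)(\pi_i^3+\pi_i|a_i|^2)+\pi_i\rho_i^2+|a_i|^2\rho_i+t\pi_i|a_i|^2\}.$$
The set $G$ is convex in $\zeta$. The same bounds show that moving $\zeta$ by $va_i$ within $G$ changes $\Gamma_i$ by a factor $O(e^{|v|/16})$.

Write $\zeta=\sum_i\eta_ia_i$. Obtain $\zeta'$ and $\zeta''$ by replacing $\eta_i$ with independent copies $\eta_i'$ and $\eta_i''$. Set $F_i$ and $\partial_iF_i$ to zero off $G$. Given $\mu$,
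$$E\{\eta_iF_i-\operatorname{var}(\eta_i)\partial_iF_i\}=E[\eta_i\{F_i(\zeta)-F_i(\zeta')-(\eta_i-\eta_i')\partial_iF_i(\zeta')\}].$$
On the right we may condition on the independent event $|\eta_i''|\le c$, which has probability at least $1/2$ for a large constant $c$. If all three points lie in $G$, the integrand is at most a constant times
$$|\eta_i|(\eta_i-\eta_i')^2e^{(|\eta_i|+|\eta_i'|)/8}\,\Gamma_i(\zeta'').$$
The remaining event has probability $O(e^{-q_n})$. By regularity and independence, the error summed over $i$ and averaged over $\mu$ is $O(\mathbb E\sum_iw_i\Gamma_i)+o(1)$.

To bound it, put $B=t\nabla(\Phi+U)(\xi)-\nabla\Phi(\mu)-\nabla^2\Phi(\mu)\zeta$. By (5.2),
$$|B|\lesssim t|\zeta|_4^2+(1-t)|\mu|_4(|\mu|_4+|\zeta|_4)+t|\nabla U|.$$
Its norms of fixed order on $G$ are therefore
$$O\{\sqrt{tk\delta}+t(A-1)\sqrt{r\delta}\}=O(\epsilon/\sqrt{1+\tau}).$$
Those of $|y|$ are $O(\sqrt x)$, so those of $y^TB$ are $O(\epsilon\sqrt r)$. Those of
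$$\nabla R=B+\nabla^2\Phi(\mu)\zeta-t\nabla\Phi_0(\zeta)$$
are $O(\epsilon)$. On $G\cap G'$ we have $\sum_iw_i\pi_i^2\lesssim W$. With $D=|\nabla R|+t\sqrt{k\delta}$, Cauchy–Schwarz gives
$$\sum_iw_i\Gamma_i\lesssim e^R\{\epsilon t\kappa(u)W+\epsilon D^2+D\sqrt{k\delta}+t\sqrt{k\delta W}\}.$$
By (5.20) and (5.21), its expectation is $O(\epsilon tx)\mathbb E[e^R\kappa(u)]+o(\sqrt r)$.

It remains to evaluate the two sides of the integration by parts. Since $\sum_i\operatorname{var}(\eta_i)a_ia_i^T=H$,
$$\sum_i\eta_iF_i=ge^Ry^T\{\zeta+\nabla^2\Phi(\mu)\zeta\},$$
$$\sum_i\operatorname{var}(\eta_i)\partial_iF_i=e^R\{g\,(r+y^T\nabla R)-t\kappa\,y^T\nabla\Lambda\}.$$
Using $y^T\nabla\Phi_0=0$, the bound on $y^TB$, and (5.21), we obtain
$$\{1+o(1)\}tx\,\mathbb E[e^R\kappa(u)]=\mathbb E[e^Rg(u)(r-y^T\zeta)]+o(\sqrt r).$$
Finally, by (5.14),
$$\mathbb E[e^Rg(u)\{y^T\zeta-(1-t)|y|^2\}]=(1-t)^{r/2}E_{\mathbb P}[e^{t\Lambda}g(u)\,y^T(ty-\mu)1_G].$$
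The right side vanishes if $G$ is enlarged to $\{|\xi|_*\le2\epsilon\}$, because the conditional mean of $\mu$ is $ty$. Since $e^ug(u)$ is bounded, (5.12) shows that the enlargement costs $e^{O(\ell)}n^{O(1)}e^{-q_n/2}=o(1)$. Thus (5.20) proves (5.19).

**Step 4: the tail probability.** Equations (5.12), (5.14) and (5.19) give
$$E_{\mathbb P}[e^u\kappa(u)1_G]\sim\bar F_r(x)\textstyle\int\kappa.$$
Let $\varsigma(v)=1/(1+e^{-v})$. For $j\ge2$,
$$\varsigma(j^2u-j)-2e^{-j}\varsigma(j^2u)\le1\{u>0\}\le\varsigma(j^2u+j)/\varsigma(j).$$
Take $\kappa(u)=e^{-u}\varsigma(j^2u+c)$ with $c\in\{0,\pm j\}$. These integrals tend to one as $j\to\infty$. Letting $n\to\infty$ and then $j\to\infty$ yields $\mathbb P(2\Lambda>x,G)\sim\bar F_r(x)$. Since $\mathbb P(G^c)=o\{\bar F_r(x)\}$, the claim of Step 2 follows for the oracle statistics.

By Theorem 2.1 and (B5), for each $c>0$ the actual statistic equals the oracle statistic times $1+O\{c/(r\omega_n)\}$, with probability $1-o(\alpha)$. By (5.10) and monotonicity, $xf_r(x)/\bar F_r(x)\lesssim r\omega_n$ for $x\le r(1+3\omega_n)$. The rescaling therefore changes $\bar F_r$ by a factor $e^{O(c)}$. Letting $c\to0$ proves (i) and (ii). ∎

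### 5.1. Proof of Lemma 5.1

For $|\theta|_*,|\theta'|_*\le1/4$, (B1), (5.1) and Hölder's inequality give
$$|\{H(\theta)-H(\theta')\}u|\lesssim|\theta-\theta'|_4|u|_4,\tag{5.22}$$
$$u^T\{H(\theta)-I\}u'=\mathcal T_0(\theta,u,u')+O(|\theta|_4^2|u|_4|u'|_4).\tag{5.23}$$
Thus $H(\theta)-I$ has operator norm $O(|\theta|_*)$ in each of the three norms. The map $\Delta(\theta)=\nabla\psi(\theta)-\theta$ is consequently $1/2$-Lipschitz in all three on a small $|\cdot|_*$-ball.

The contraction principle solves $\theta=v-\Delta(\theta)$ and $\theta_0=\xi_0-\Pi_0\Delta(\theta_0)$ with the stated bounds. It also shows that $\theta(v)$ is $2$-Lipschitz. By concavity, these solutions are the required maximizers. The derivative formulas follow from Legendre duality.

Now (5.2) follows from (5.22) and $H^{-1}-H'^{-1}=H^{-1}(H'-H)H'^{-1}$. For (5.3), use (5.23), the bound $|\theta(v)-v|\lesssim|v|_4^2$, and
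$$H^{-1}=I-(H-I)+(H-I)H^{-1}(H-I).$$
Restricting $\psi$ to the range of $\Pi_0$ treats $\Phi_0$.

For (ii), let $N=|\xi|_4+|\nu|_4$. Then $|\theta_a-\xi|+|\theta_0-\xi_0|\lesssim N^2$. By optimality, $T_L=2\{l(\xi)-l(\xi_0)\}+O(N^4)$. Expanding $\psi$ to third order gives (5.4) for $T_L$.

The score at $\theta_0$ is $v_S=y-\Pi\Delta(\theta_0)$, and the estimated contrast is $v_W=y-\Pi\Delta(\theta_a)$. We have
$$T_S=v_S^TH(\theta_0)^{-1}v_S,$$
$$T_W=\min_{\Pi u=v_W}u^TH(\theta_a)u=v_W^TH(\theta_a)v_W+O(|\Pi_0H(\theta_a)v_W|^2).$$
The last remainder is $O(N^4)$. By (5.23), $y^T\Delta(\theta)=\mathcal T_0(y,\theta,\theta)/2+O(N^4)$ at both estimators. Up to $O(N^4)$, therefore,
$$T_S=|y|^2-\mathcal T_0(y,\xi_0,\xi_0)-\mathcal T_0(\xi_0,y,y),\qquad T_W=|y|^2-\mathcal T_0(y,\xi,\xi)+\mathcal T_0(\xi,y,y).$$
Both expressions reduce to (5.4).

Finally, $v_S=\bar H(\theta_a-\theta_0)$ lies in the range of $\Pi$, where $\bar H$ is an average Hessian, and $v_W=\Pi(\theta_a-\theta_0)$. Each statistic is therefore $|\theta_a-\theta_0|^2\{1+O(|\xi|_*+|\nu|_*)\}$. ∎

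### 5.2. Proof of Lemma 5.2

We first prove a Rosenthal-type inequality. For $j\le3$ and all $q\ge2$,
$$\Big\|\sum_ic_i(\eta_i^j-E\eta_i^j)\Big\|_{(q)}\lesssim\sqrt q\,\sigma_c+q^jb_c,\qquad \sigma_c^2=\sum_iw_ic_i^2,\quad b_c=\max_i|c_i|.\tag{5.24}$$
Take $q$ even. Call the summands $V_i$ and the left side $M$. Regularity gives $E|V_i|^h\le w_i|c_i|^h(Ch)^{jh}$ for $h\ge2$. Expanding $\sum_iEV_i(V_i+\sum_{i'\ne i}V_{i'})^{q-1}$ and applying Jensen's inequality yields
$$1\le\sum_{h=2}^q\binom{q-1}{h-1}M^{-h}\sum_iE|V_i|^h\lesssim\frac{q\sigma_c^2}{M^2}\sum_{h\ge0}\Big(\frac{Cq^jb_c}M\Big)^h.$$
This proves (5.24). The first bound of (5.5) follows, and the third follows by taking moments of order $q+\log n$.

We next use decoupling by random selection (see de la Peña and Giné, 1999). Assign each index independently to a sum $\zeta^{(1)}$ with probability $2/3$, and to $\zeta^{(2)}$ otherwise. Let $E_*$ average over the assignment. For symmetric bilinear $\mathcal B$ and trilinear $\mathcal T$,
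$$\mathcal B(\zeta,\zeta)=\tfrac92E_*\mathcal B(\zeta^{(1)},\zeta^{(2)})+\sum_i\eta_i^2\mathcal B(a_i,a_i),\tag{5.25}$$
$$\mathcal T[\zeta]=\tfrac{27}2E_*\mathcal T(\zeta^{(1)},\zeta^{(2)},\zeta^{(2)})+\sum_i\eta_i^3\mathcal T[a_i].\tag{5.26}$$
Apply (5.25) to the inner product and condition on $\zeta^{(2)}$. By (5.24),
$$\||\zeta|^2\|_{(q)}\lesssim\sqrt q\,\||\zeta|\|_{(q)}+k+q,$$
which completes (5.5).

Giné, Latała and Zinn (2000, Proposition 3.1) show that independent centered vectors $V_i$ in a normed space satisfy
$$\Big\|\,\big\|{\textstyle\sum} V_i\big\|\,\Big\|_{(q)}\lesssim E\big\|{\textstyle\sum} V_i\big\|+\sqrt q\,\sigma_*+q\,\big\|\max_i\|V_i\|\big\|_{(q)},$$
where $\sigma_*^2$ is the largest variance of a norm-one linear functional of the sum. For the norm $|\cdot|_4$, the three terms are of order at most $(k\delta)^{1/4}$, $\sqrt q\delta^{1/4}$ and $q\delta^{3/4}(q+\log n)$. This proves (5.6) for $q=O(\delta^{-1/3})$. For larger $q$, use $|\zeta|_4^2\le|\zeta|_\infty|\zeta|$.

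The first term of (5.26) has norm $O\{q\sqrt{\delta(k+q)}\}$, by conditioning and (5.6). Since $|\mathcal T[a_i]|\lesssim\delta|a_i|^2$, (5.24) bounds the second by $O(k\delta+\sqrt{qk\delta^3}+q^3\delta^2)$. This proves (5.7). The same arguments apply to $\Pi\zeta$, because $\sum_iw_i|\Pi a_i|^2=r$.

For (5.8), apply (5.25) to $\mathcal T(v,\cdot,\cdot)$. Conditioning bounds the off-diagonal part by the first term of (5.8). By (5.24), the centered diagonal has norm $O\{|v|_4\delta^{1/4}(\sqrt{qk\delta}+q^2\delta)\}$, which is no larger in order. The difference of the means is $E\mathcal T(v,Z,\{H(\theta)-I\}Z)$, and (5.22) bounds it by $O(|v|_4|\theta|_4\sqrt{k\delta})$.

For (5.9), use Lindeberg's method, replacing each $\eta_i$ by an $N(0,w_i)$ variable. Put $p_i=|\Pi a_i|$ and $s_i=|a_i^Tv|+p_i$. The hybrid sums are regular, and $|\operatorname{var}(\eta_i)-w_i|\lesssim w_i|a_i^T\theta|$. By Taylor's formula and (5.5), the $i$th replacement costs at most a constant times
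$$w_i|a_i^T\theta|\Big(\frac{s_i^2}r+\frac{p_i^2}{\sqrt r}\Big)+w_i\Big(\frac{s_i^3}{r^{3/2}}+\frac{s_ip_i^2}r\Big).$$
Sum over $i$, using Cauchy–Schwarz, $|a_i|\le\sqrt\delta$, $\sum_iw_ip_i^2=r$ and $\sum_iw_is_i^2\lesssim|v|^2+r$. ∎

### 5.3. Proof of Theorem 2.1

Let $\lambda$ be either tuning parameter, and let $M_n\to\infty$ slowly. Use (5.11), then (5.5) at order $M_n\ell$, and (5.24) at order $M_n(\ell+\log p)$. With probability $1-o(\alpha)$,
$$|\xi|_*+|\nu|_*=o(1),\qquad |\xi|+|\nu|=o(\sqrt n\lambda),\qquad \max_j|(X^j)^T(Y-EY)|=o(n\lambda).$$
On this event, Lemma 5.1 places each oracle estimator within $o(\lambda)$ of $\beta_0$. Its coordinates in $S$ exceed $d_n$ in absolute value, so they lie where the penalty is constant. By (B1), its fitted mean vector is within $o(\sqrt n\lambda)$ of $EY$. Every coordinate of $\nabla L_n$ at the estimator is therefore $o(\lambda)$.

By concavity, a small feasible perturbation $v$ increases $L_n$ by at most $o(\lambda)\|v_{J^c}\|_1$. It increases the penalty by at least $\lambda\|v_{J^c}\|_1/2$. The oracle estimator is thus a local maximizer. Uniqueness in the stated set follows from strict concavity on $J$. ∎

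### 5.4. Proof of Theorem 4.1

Since $\alpha\to0$, (5.10) gives $\chi^2_\alpha(r)-r\asymp r\omega_n$. Passing to subsequences leaves two cases.

*Case 1: $\omega_n$ is bounded.* This occurs only in (i), and then $r\to\infty$ and $k\delta^2\to0$. Each statistic is a sum $T'+T''$ of independent statistics, computed from the first $r-1$ groups and from the rest. Theorem 3.1 applies to $T'$ at level $\alpha^2$.

Put $k'=k-r+1$. By Lemma 5.1(ii), $T''=\{1+o_p(1)\}D_n^2$, where
$$D_n=(k'\delta)^{-1/2}\sum_{j\ge r}\log(1+\sqrt\delta\,\xi_j)=k'^{-1/2}\sum_{j\ge r}\xi_j-\{1+o_p(1)\}\sqrt{k\delta}/2.$$
Write $x=\chi^2_\alpha(r)=r(1+\tau)$ and $t=\tau/(1+\tau)$. Along a subsequence, $t\to t_0<1$ and $\tau k\delta/4\to c'>0$. By (5.10), locally uniformly in $v$,
$$\bar F_{r-1}(x-v/t)/\bar F_r(x)\to\sqrt{1-t_0}\,e^{v/2}.$$
Condition on $T''$ and apply Fatou's lemma. With $Z_1\sim N(0,1)$,
$$\liminf\frac{\Pr(T>x)}{\bar F_r(x)}\ge\sqrt{1-t_0}\,E\exp\Big[\tfrac12\big\{\sqrt{t_0}Z_1-\sqrt{(1-t_0)c'}\big\}^2\Big]=e^{c'/2}>1.$$

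*Case 2: $\omega_n\to\infty$.* Write $x=\chi^2_\alpha(r)=2r(1+\tau)$ and $t=\tau/(1+\tau)\to1$. Suppose (3.1) holds. Integrate it against $e^{tv/2}\,dv$ on $[0,x]$. Since $(1-t)^{r/2}e^{tx/2}\bar F_r(x)\le4(1-t)f_r(2r)\to0$, we obtain
$$(1-t)^{r/2}E[e^{tT/2}1\{T\le x\}]\le\Pr(\chi_r^2\le2r)+o(1).\tag{5.27}$$

The algebraic identity (5.14) remains valid for $\Lambda=T/2$ on $\{\sqrt\delta|\mu|\le\epsilon,|\zeta|_*\le\epsilon\}$, for small fixed $\epsilon$. This event has $\mathbb Q$-probability tending to one, because $k\delta\to0$ and $\tau r\delta\to0$. By (5.4), $(1-t)T=|z|^2+o_p(r)$.

Here $\mathcal T_0[v]=\sqrt\delta\sum_jv_j^3$. Moreover, $\tau\delta\sqrt{rk}\to0$, and the linear form $E\mathcal T_0(\cdot,\Pi Z,\Pi Z)$ has norm $O(\sqrt{r\delta})$. Hence (5.17) and Lemma 5.2 give $R=R_0+o_p(1)$, where
$$R_0=-\tfrac12\sqrt{\tau\delta}\sum_{j\le k}z_j\quad\text{in (i)},\qquad R_0=\tfrac16\sqrt{\tau^3\delta}\sum_{j\le r}z_j^3\quad\text{for }T_W,T_S\text{ in (ii)}.$$
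In (i), the vector of ones lies in the range of $\Pi$. In both cases, therefore, $R_0$ is odd in $z$ and its variance is bounded away from zero and infinity.

Along a further subsequence, either $r$ is constant, or $r\to\infty$ and $R_0$ has a nondegenerate normal limit. By Fatou's lemma and symmetry, the lower limit of the left side of (5.27) exceeds $\lim\Pr(|z|^2\le2r)$, since $\cosh v>1$ for $v\ne0$. This contradicts (5.27). The assertion about $T_L$ in (ii) is Theorem 3.1(i). ∎
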